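# The time scale of non-reversible samplers for Pitman–Yor partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the prior of a finite mixture, the non-reversible sampler of Ascolani, Manildo and Zanella moves the cluster frequencies in order $n$ iterations, against $n^2$ for the Gibbs sampler. We ask what happens to this linear scale when the number of clusters grows with $n$. For the Pitman–Yor prior with discount $\delta\in(0,1)$ we find, up to constants, the run length needed for consistent estimation. At the recommended refresh rate it is $n^{z(\delta)}$, where $z$ is a piecewise cubic with transitions at $\delta=2-\sqrt2$ and $\delta=1-2\cos(4\pi/9)$. For example, $z(1/2)=29/16$. Refreshing less often can save a power of $n$, but for $\delta\ge2/3$ the order is the same as without lifting. We then change how clusters are selected, weighting one of the two by the square root of its size. This restores the linear scale for all $\delta<1/2$, including the Dirichlet process, and gives $n^{2\delta}$ for $\delta>1/2$. No selection rule achieves a smaller order.

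**Key words:** MCMC, lifted Markov chains, random partitions, Poisson–Dirichlet distribution, hypocoercivity, asymptotic variance

## 1 Introduction

### 1.1 Pitman–Yor partitions

Let $\delta\in[0,1)$ and $\alpha>-\delta$. The Pitman–Yor prior (Pitman and Yor, 1997) gives a partition $\rho$ of $[n]$ with $K$ clusters of sizes $m_k$ the probability
$$
\nu(\rho)=\frac{\prod_{i=1}^{K-1}(\alpha+i\delta)}{(\alpha+1)_{(n-1)}}\prod_k(1-\delta)_{(m_k-1)},\tag{1}
$$
where $a_{(i)}=a(a+1)\cdots(a+i-1)$. The Dirichlet process is the case $\delta=0$.

We realise these partitions as restrictions of a single partition of $\mathbb N$. The frequencies $x_k=m_k/n$, once ranked, converge almost surely in $\ell^1$ to a Poisson–Dirichlet sequence $X$. Given $X$, the sizes are multinomial. Let $M_1$ be the number of singletons. If $\delta>0$, then almost surely
$$
\kappa:=\frac K{n^\delta}\to S,\qquad \frac{M_1}{K}\to\delta,\qquad \#\{k:X_k>y\}\sim\frac{S\,y^{-\delta}}{\Gamma(1-\delta)}\quad(y\downarrow0),\tag{2}
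$$
where the *diversity* $S$ has a density on $(0,\infty)$ (Pitman, 2006, Theorem 3.8 and Lemma 3.11).

### 1.2 The non-reversible sampler

We recall the construction of Ascolani, Manildo and Zanella (2025), henceforth AMZ, leaving the selection probabilities free. A law $\mu$ on partitions is represented on label vectors $c\in[n]^n$ by
$$\pi(c)=\frac{\mu(\rho(c))}{n(n-1)\cdots(n-K+1)}.$$
Write $m=(m_1,\dots,m_n)$ for the sizes of the labels and $O$ for the set of occupied labels. Each pair of labels has a velocity $v_{jk}=-v_{kj}\in\{\pm1\}$ and a selection probability $p_{jk}(c)=p_{kj}(c)$.

The move kernel $\bar P$ selects the pair $\{j,k\}$ with probability $p_{jk}(c)$, and holds with the remaining probability. If $v_{jk}=1$, it proposes the state $c'$ in which a uniformly chosen point of $j$ is moved to $k$. It accepts with probability
$$
a_{jk}=\min\Big\{1,\ \frac{m_j}{m_k+1}\,\frac{\pi(c')\,p_{jk}(c')}{\pi(c)\,p_{jk}(c)}\Big\}.\tag{3}
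$$
If it rejects, or if $j$ is empty, it reverses $v_{jk}$.

The refresh kernel $F$ redraws every velocity that involves an empty label. With probability $\gamma=\xi/n$ it also redraws all the others. The sampler is $P=F\bar PF$, and it preserves $\pi$ times the uniform law of $v$ (AMZ, Appendix B).

The kernel $P_{\rm NR}$ of AMZ uses
$$
p_{jk}=\frac{m_j+m_k}{nK}\quad(j,k\in O),\qquad p_{jk}=\frac{m_j}{n(K+1)(n-K)}\quad(j\in O,\ k\notin O).
$$
Thus one cluster is drawn in proportion to its size and the other is essentially uniform. AMZ set $\xi=1$. The choice $\xi=n$ gives their reversible kernel $P_{\rm R}$.

For a fixed number of components, AMZ prove a scaling limit under the prior on the time scale $n$. Their application to data, however, uses a Pitman–Yor mixture, where a uniformly chosen cluster is typically tiny a priori. *How many iterations does $P_{\rm NR}$ need under (1), and can the linear scale be recovered?*

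### 1.3 Illustrative example

The table gives the exponent of $n$ in the number of predictive evaluations needed under (1). The marginal Gibbs sampler $P_{\rm MG}$ evolves over $n^2$ iterations (compare Petrov, 2009), each costing about $K$ evaluations. The other rows are proved below.

| Sampler | $\delta=1/4$ | $\delta=1/2$ | $\delta=3/5$ | $\delta=3/4$ |
|---|---|---|---|---|
| $P_{\rm MG}$ | 2.25 | 2.5 | 2.6 | 2.75 |
| $P_{\rm R}$ | 2 | 2 | 2 | 2.25 |
| $P_{\rm NR}$, $\xi=1$ | 1.445… | 1.8125 | 1.936 | 2.25 |
| $P_{\rm NR}$, $\xi=n^{-\delta}$ | 1.25 | 1.5 | 1.8 | 2.25 |
| Square-root rule | 1 | 1 (up to $\log^2n$) | 1.2 | 1.5 |

### 1.4 Related literature

**Lifted samplers.** The quadratic gain from lifting goes back to Diaconis, Holmes and Neal (2000). Andrieu and Livingstone (2021) and Gagnon and Maire (2024) show that lifting cannot lose much. Ballistic scaling limits with a fixed number of macroscopic coordinates appear in Bierkens and Roberts (2017), in AMZ, and in Barboni, Grazzi and Zanella (2026). For random partitions, the closest result is the bound of AMZ, by which $P_{\rm NR}$ loses at most a factor of about four to $P_{\rm MG}$ at equal cost. We know of no earlier rate for a lifted sampler under (1).

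**Techniques.** Our upper bounds test the resolvent equation against functions linear in the velocities. This idea comes from hypocoercivity (Dolbeault, Mouhot and Schmeiser, 2015; Cao, Lu and Wang, 2023), which Eberle and Lörler (2026) extend to lifted Markov chains. We combine it with flows, as in Thomson's principle, built from the diffusion of Petrov (2009). Our lower bound uses a test function quadratic in the velocities, in the spirit of the degree expansion of Landim, Quastel, Salmhofer and Yau (2004). We also use the martingale decompositions of Kipnis and Varadhan (1986) and Lyons and Zheng (1988).

### 1.5 Structure of the paper

Section 2 gives the time scale of $P_{\rm NR}$. Section 3 gives an obstruction that holds for every target and selection rule. Section 4 introduces the square-root rule. Appendices A and B contain general tools, and Appendix C contains the proofs.

## 2 Time scale of the non-reversible sampler

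### 2.1 Measuring the run length

A *macroscopic observable* is a sequence $g_n$ of symmetric functions of the sizes that converges in $L^1$ to a function of $X$. Examples are the largest frequency, the entropy $-\sum_kx_k\log x_k$ and, for $\delta>0$, the normalised number of clusters $\kappa$.

Run lengths $t_n$ *suffice* if the stationary chain targeting (1) satisfies
$$
\mathbb E\,\Big|\frac1{t_n}\sum_{t<t_n}g_n(c^{(t)})-\nu(g_n)\Big|\to0
$$
for every macroscopic observable. The sampler has *time scale* $T_n$ if $t_n$ suffice exactly when $t_n/T_n\to\infty$. This determines $T_n$ up to constants. It is a two-sided version of the order of weak consistency of Kamatani (2011).

We write ${\rm Var}(g,P)$ for the asymptotic variance. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, $\xi$ or the state.

### 2.2 Main result

**Theorem 1.** *Let $0<\delta<1$, $\alpha>-\delta$ and $\xi=\xi_n\in[n^{-\delta},n]$. Put*
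$$
\ell=\max\{1,\ n^{1-\delta}/\xi\},\qquad s=n\max\{(\ell/n)^{\delta/2},\ \ell^{\delta-1}\}.
$$
*Then $P_{\rm NR}$ has time scale*
$$
T_n=n^{3\delta}+\frac{n^2}{\ell^{1-\delta}}\Big(\frac ns\Big)^{\delta}.
$$
*Moreover, ${\rm Var}(g_n,P_{\rm NR})\gtrsim T_n$ for large $n$ when $g_n$ is $\kappa$ or the entropy.*

Substituting three values of $\xi$ gives the following.

**Corollary 1.**

(a) *For $\xi=1$ the time scale is $n^{z(\delta)}$, where*
$$
z(\delta)=\begin{cases}1+2\delta-\delta^2+\delta^3/2,&0<\delta\le2-\sqrt2,\\ 2-(1-\delta)^3,&2-\sqrt2\le\delta\le\delta_*,\\ 3\delta,&\delta_*\le\delta<1,\end{cases}\qquad \delta_*=1-2\cos\frac{4\pi}9\approx0.653.
$$

(b) *For $\xi=n^{-\delta}$ it is $n^{\max\{1+\delta,3\delta\}}$, the smallest order in the range of Theorem 1.*

(c) *For $P_{\rm R}$ it is $n^{\max\{2,3\delta\}}$.*

Hence $\xi=1$ loses a power of $n$ whenever $\delta<\delta_*$. For $\delta\ge2/3$, the lifted and reversible samplers have the same order. The linear scale also fails for the Dirichlet process, though only by logarithms.

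**Proposition 2.** *Let $\delta=0$ and $\xi=1$. For $P_{\rm NR}$, run lengths $t_n\gg n\log^2n$ suffice, and run lengths $t_n=O(n\log^2n/\log\log n)$ do not.*

### 2.3 Features of the prior that slow $P_{\rm NR}$ down

This subsection is informal and is not used in the proofs.

**Short runs.** A given pair containing a large cluster is selected about once in $K$ iterations. At most about $\ell$ points therefore pass through it between refreshes. Large clusters exchange mass mostly through the $(n/\ell)^\delta$ clusters of size about $\ell$, which act as carriers.

**Three channels.** The size of a cluster with $L\ge\ell$ points diffuses, with variance per iteration of order
$$
D(L)=\frac Ln+\frac{\ell}{n^\delta}+\Big(\frac Ln\Big)^2\ell^{1-\delta}.
$$
The three terms come from exchanges with tiny clusters, with the largest clusters, and with carriers.

**An intermediate bottleneck.** By (2), the diversity can be read off the $(n/L)^\delta$ clusters of size about $L$. To change it, they must drift together, which takes time $(n/L)^\delta L^2/D(L)$. This is largest at $L=s$, where the third channel takes over, and gives the second term of $T_n$. The first term is the time needed to create or remove $n^\delta$ clusters.

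## 3 A lower bound for every target

Lifting cannot make the number of clusters move ballistically. This remains true in the presence of data.

**Proposition 3.** *Let $\mu$, the probabilities $p_{jk}(c)$ and $\xi\in[0,n]$ be arbitrary. Let $\bar b$ be the stationary probability that an iteration increases $K$. In stationarity,*
$$
\mathbb E\big[(K^{(t)}-K^{(0)})^2\big]\le9\,\bar b\,t .
$$
*Here $\bar b\le1/2$ always, and $\bar b\le\mathbb E_\mu[1/(2K+2)]$ for $P_{\rm NR}$. Under (1), no choice of $p_{jk}$ and $\xi$ makes run lengths $t_n=o(n^{\max\{1,2\delta\}})$ suffice.*

## 4 A square-root selection rule

Draw the first cluster in proportion to its size, as before. For the second, give weight $\sqrt{m_k}$ to each existing cluster and weight $\omega=\alpha+\delta K$ to a new one. With $\theta=1/2$ and $\Omega=\omega+\sum_k\sqrt{m_k}$, this means
$$
p_{jk}=\frac{m_jm_k^\theta+m_km_j^\theta}{n\Omega}\quad(j,k\in O),\qquad p_{jk}=\frac{m_j\,\omega}{n\Omega(n-K)}\quad(j\in O,\ k\notin O).\tag{4}
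$$
Let $P_{\rm SR}$ be the resulting sampler, with acceptance probability (3) and $\xi=1$. It still needs two predictive evaluations per iteration. Square-root weights also appear in the informed proposals of Zanella (2020); here they involve only the sizes.

**Theorem 4.** *Let $0\le\delta<1$ and $\alpha>-\delta$. Then $P_{\rm SR}$ has time scale $n$ if $\delta<1/2$, and $n^{2\delta}$ if $\delta>1/2$. If $\delta=1/2$, run lengths $t_n\gg n\log^2n$ suffice.*

By Proposition 3, these orders are optimal over all selection rules and refresh rates, except possibly for the logarithms at $\delta=1/2$.

## 5 Discussion

For a fixed number of components, uniform selection of the second cluster and a constant $\xi$ are natural choices. Under a Pitman–Yor prior each can cost a power of $n$. Changing the selection rule removes these losses and leaves only the obstruction of Proposition 3. That obstruction arises because births use a freshly drawn velocity. Going below $n^{2\delta}$ would require a different birth mechanism, for instance one with a persistent direction.

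Apart from Proposition 3, our results concern the prior, as does the scaling analysis of AMZ. They describe stationary averages of macroscopic observables and do not bound worst-case mixing times. We have not treated $\xi<n^{-\delta}$, and we do not claim the factor-of-four guarantee of AMZ for $P_{\rm SR}$.

## Appendix A. Facts about the prior

Throughout the appendices $n$ is large. Let $\mathcal F$ be the algebra generated by $1$ and the power sums $\sum_kx_k^i$ with $i\ge2$, and let
$$
\mathcal L=\sum_kx_k\partial_k^2-\sum_{k,l}x_kx_l\partial_k\partial_l-\sum_k(\alpha x_k+\delta)\partial_k .
$$
We use three facts from Petrov (2009).

- $\mathcal F$ is dense in the continuous functions of the ranked frequencies.
- $\mathbb E\,\mathcal LG(X)=0$ for $G\in\mathcal F$.
- $\mathcal L$ multiplies a product of power sums of degree $d$ by $-d(d-1+\alpha)$, up to elements of $\mathcal F$ of lower degree.

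Consequently, the variables $\mathcal LG(X)$ are $L^1$-dense among the centred integrable functions of $X$.

Put $W(L)=\sum_k(m_k\wedge L)$, so that $W(1)=K$, and put $\bar W(L)=n^\delta L^{1-\delta}$.

**Lemma 1.** *Let $\delta>0$ and $p\in\mathbb N$. Uniformly in $L,L'\in[1,n]$:*

(a) *$\|W(L)\|_p\lesssim\bar W(L)$ and $\|n/\max_km_k\|_p\lesssim1$.*

(b) *If $b>0$ and $b(n/L)^\delta\ge4p$, then $\mathbb E[W(L')^{-p};\,W(L)\ge b\bar W(L)]\le C_{b,p}\,\bar W(L')^{-p}$.*

*For $\delta=0$, part (a) holds with $\bar W(L)=L\log(en/L)$.*

*Proof.* Let $K_i$ be the number of clusters among the first $i$ points. For $q>-1-\alpha/\delta$, replacing $\alpha$ by $\alpha+q\delta$ in (1) multiplies the law of their partition by a factor $\asymp(K_i/i^\delta)^q$. Both laws have total mass one, so $\mathbb EK_i^q\asymp i^{q\delta}$.

Take $i=\lceil n/L\rceil$. Given the sizes, the first $i$ points are a uniform sample. It meets cluster $k$ with probability $\asymp(m_k\wedge L)/L$. Jensen's inequality therefore gives
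$$\mathbb EW(L)^q\lesssim\bar W(L)^q\qquad\text{for }q\ge1\text{ and for }-1-\alpha/\delta<q<0.$$
If $\max_km_k\le L$ then $W(L)=n$, so Markov's inequality gives the second claim of (a). For $\delta=0$, use instead that $K_i$ is a sum of independent Bernoulli variables with mean $O(\log(ei))$.

For (b), delete the first $2p$ clusters in order of appearance. Given the number $n'$ of remaining points, (1) shows that their partition has parameters $(\alpha+2p\delta,\delta)$. Write $W'\le W$ for its version of $W$.

On the event in (b) we have $W'(L)\ge b\bar W(L)/2$. By (a) and Markov's inequality, this has conditional probability at most $C_{b,p}(n'/n)^{2p}$. The negative moment bound gives
$$\mathbb E[W'(L')^{-2p}\mid n']\lesssim\{n'^{\delta}(L'\wedge n')^{1-\delta}\}^{-2p}\le\{(n'/n)\bar W(L')\}^{-2p}.$$
Conditional Cauchy–Schwarz concludes the proof. ∎

**Convention.** The letter $R$ denotes a constant times a product of boundedly many factors of the forms
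$$n/\max_km_k,\qquad 1+W(L')/\bar W(L'),\qquad 1+\bar W(L')/W(L'),$$
with $L'$ deterministic. It may change from line to line. By Lemma 1 and Hölder's inequality,
$$
\mathbb E[R;\ W(L)\ge b\bar W(L)]\lesssim1\qquad\text{if $L/n$ is small enough in terms of $b$.}\tag{5}
$$
In the proofs of Proposition 2 and Theorem 4, $R$ involves only the first kind of factor, so all its moments are bounded.

## Appendix B. General results about lifted partition samplers

Here the target is (1), and $P$ is either $P_{\rm SR}$ or $P_{\rm NR}$ with $\xi\ge n^{-\delta}$. The latter has the form (4) with $\theta=0$, $\Omega=K$ and $\omega=K/(K+1)$. The pair $(m,v)$ is an irreducible Markov chain. Expectations and inner products refer to its stationary law.

### B.1 Move and reversal probabilities

Put $m^{j\to k}=m-e_j+e_k$ and $m_{jk}=m_j\wedge m_k$. Define
$$r_{jk}=p_{jk}a_{jk},\qquad q_{jk}=2p_{jk}-r_{jk}-r_{kj},$$
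with $r_{jk}=0$ if $j$ is empty. By (3), detailed balance holds: $\pi(m)r_{jk}(m)=\pi(m^{j\to k})r_{kj}(m^{j\to k})$.

**Lemma 2.** *If $m_j\ge2$, then $r_{jk}\asymp p_{jk}$. For $j,k\in O$,*
$$
q_{jk}\lesssim\frac{p_{jk}}{m_{jk}}\lesssim R_0(\gamma+q_{jk}),\qquad p_{jk}\le\frac{2m_{jk}^\theta}{\Omega},\qquad \sum_{l\in O\setminus j}p_{jl}m_{jl}\le\frac{2m_j^{1+\theta}}{\Omega},
$$
*where $R_0=1+n^\delta/K$ for $P_{\rm NR}$ and $R_0=1$ for $P_{\rm SR}$.*

*Proof.* The last two bounds follow from $p_{jk}\le2(m_j\vee m_k)m_{jk}^\theta/(n\Omega)$. Let $\tau(i)=(i-\delta)/(i+1)$. For $m_j\ge2$ and $m_k\ge1$,
$$
a_{jk}=\min\Big\{1,\frac{\tau(m_k)\,p_{jk}(m^{j\to k})}{\tau(m_j-1)\,p_{jk}(m)}\Big\}.\tag{6}
$$
The ratio is bounded below and equals $1+O(1/m_{jk})$. For $m_j\ge2$ and $m_k=0$, the ratio in (3) is $\asymp(\alpha+\delta K)/\omega\gtrsim1$. This proves the first claim and the upper bound on $q_{jk}$, which is trivial when $m_{jk}=1$.

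It remains to bound $p_{jk}/m_{jk}$. If $m_k\ge C_0m_j$ with $C_0$ large, then
$$
a_{kj}\le\tau(m_j)(1+1/m_j)^{1/2}\{1+O((m_jm_k)^{-1/2})\}\le1-\frac1{8m_j},
$$
so $q_{jk}\gtrsim p_{jk}/m_j$. If the two sizes are within a factor $C_0$, then $p_{jk}/m_{jk}\lesssim m_{jk}^\theta/(n\Omega)\le R_0\gamma$. ∎

### B.2 An energy identity

Expand a function of $(m,v)$ as $u=\sum_Au_A(m)v_A$. Here $A$ runs over sets of pairs and $v_A$ is the product of their velocities. Let $\bar u$ be the average of $u$ over $v$, and let $u_{jk}=-u_{kj}$ be the coefficient of the monomial $v_{jk}$. Define
$$\nabla_{jk}u=u(m^{j\to k},v)-u(m,v),\qquad \partial_{jk}u=\tfrac12\big(u|_{v_{jk}=1}-u|_{v_{jk}=-1}\big).$$
With sums over ordered pairs of distinct labels, put
$$
\mathcal E(u,h)=\sum\mathbb E\big[\tfrac14r_{jk}\nabla_{jk}u\,\nabla_{jk}h+\tfrac12q_{jk}\partial_{jk}u\,\partial_{jk}h\big],\qquad \mathcal T(u,h)=\tfrac12\sum\mathbb E[r_{jk}\nabla_{jk}u\,\partial_{jk}h].
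$$
Then
$$
\langle(I-\bar P)u,h\rangle=\mathcal E(u,h)+\mathcal T(h,u)-\mathcal T(u,h).\tag{7}
$$
To see this, fix a pair and let $u_\pm$ be the values of $u$ at $v_{jk}=\pm1$. By detailed balance, the pair contributes
$$
\mathbb E[2p_{jk}\partial_{jk}u\,\partial_{jk}h]-\tfrac12\mathbb E\big[r_{jk}\{u_+(m^{j\to k})-u_-(m)\}\{h_+(m)-h_-(m^{j\to k})\}\big].
$$
Substituting $u_\pm=\frac12(u_++u_-)\pm\partial_{jk}u$, and likewise for $h$, gives (7).

A *resolvent* is a solution $w$ of
$$(I-P)w=\lambda(g-w),$$
where $0<\lambda\le\gamma$ and $g$ is a symmetric function of the sizes. It is invariant under relabelling and does not depend on the velocities of empty labels. From now on $w$ is a resolvent, and
$$u=Fw=\bar w+(1-\gamma)(w-\bar w),\qquad \mathcal D=\langle(I-P)w,w\rangle .$$
If $h$ does not depend on the velocities of empty labels, then
$$
\langle(I-P)w,h\rangle=\langle(I-\bar P)u,Fh\rangle+\gamma(2-\gamma)\langle w-\bar w,h\rangle.\tag{8}
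$$
In particular $\mathcal D\ge\mathcal E(u,u)+\gamma\|w-\bar w\|^2$. Terms with different monomials $v_A$ are orthogonal for $\mathcal E$. Writing $u^{\le3}$ for the part of $u$ of degree at most three, we obtain
$$
\sum\mathbb E\big[r_{jk}(\nabla_{jk}\bar u)^2+(\gamma+q_{jk})\{u_{jk}^2+(\partial_{jk}u^{\le3})^2\}\big]\lesssim\mathcal D.\tag{9}
$$

### B.3 Two criteria

Call a function $f$ of the sizes *$T$-slow* if $\langle(I-P)w,f\rangle^2\lesssim\mathcal D/T$ for every resolvent. By (7) and (8),
$$
\langle(I-P)w,f\rangle=\mathcal E(u,f)+\tfrac12\,\mathbb E\sum_{j,k\in O}r_{jk}\nabla_{jk}f\,u_{jk}.\tag{10}
$$
By (9), $f$ is therefore $T$-slow whenever
$$
\mathcal E(f,f)+\mathbb E\sum_{j,k\in O}\frac{r_{jk}^2(\nabla_{jk}f)^2}{\gamma+q_{jk}}\lesssim\frac1T.\tag{11}
$$

**Lemma 3.** *Let $T=T_n\to\infty$ with $T\ge1/\gamma$. Let $g=g_n$ be a symmetric function of the sizes, and put $V_t=\mathbb E[(t^{-1}\sum_{i<t}g(c^{(i)}))^2]$.*

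(a) *If $\langle g,w\rangle^2\lesssim T\mathcal D$ for every resolvent, then $V_t\lesssim T/t$ for $t\ge T$.*

(b) *Suppose that $g$ is centred, $f$ is $T$-slow, $\|f\|_2+\|g\|_2\lesssim1$ and $|\langle f,g\rangle|\gtrsim1$. Then ${\rm Var}(g,P)\gtrsim T$, and $\liminf V_{t_n}>0$ whenever $t_n=O(T)$.*

*Proof.* Let $w$ be the resolvent of $g$, so that $\|w\|_2^2+\mathcal D/\lambda=\langle g,w\rangle$.

(a) Take $\lambda=1/t$. The hypothesis gives $\mathcal D\lesssim T/t^2$ and $\|w\|_2^2\lesssim T/t$. Since $g=w+t(I-P)w$, the average of $g$ is the sum of the average of $w$, two boundary values of $w$, and a martingale of variance at most $2t\mathcal D$. Hence $V_t^{1/2}\le3\|w\|_2+(2t\mathcal D)^{1/2}$.

(b) We have
$$|\langle g,f\rangle|\le|\langle w,f\rangle|+\lambda^{-1}|\langle(I-P)w,f\rangle|\lesssim\langle g,w\rangle^{1/2}\{1+(\lambda T)^{-1/2}\}.$$
Thus $\langle g,w\rangle\gtrsim\lambda T$ for $\lambda\le1/T$. As $\lambda\to0$, $2\langle g,w\rangle/\lambda$ tends to ${\rm Var}(g,P)+\|g\|_2^2$. This proves the first claim.

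Let $\varsigma$ be the spectral measure of the sequence $g(c^{(i)})$ on $[-\pi,\pi]$. Then $\varsigma([-1/t,1/t])\lesssim V_t$, and so
$$
\langle g,w\rangle=\int{\rm Re}\,\frac{\lambda}{1+\lambda-e^{iy}}\,\varsigma(dy)\lesssim\int\Big(\lambda+1\wedge\frac{\lambda^2}{y^2}\Big)\varsigma(dy)\lesssim\lambda+V_t+\lambda^2t^2 .
$$
Take $\lambda=\varepsilon/T$ with $\varepsilon$ small and fixed. ∎

### B.4 Test functions that depend on the velocities

Fix a state $m$, and let $\phi$ be defined on size vectors with sum $n-1$ or $n$. Let $|\phi|^*$ be the maximum of $|\phi|$ over the vectors $m-e_j$ and $m-e_j+e_l$, with $j\in O$ and $l\in[n]$. Put
$$
\Delta_l\phi=\max_{j\in O}|\phi(m-e_j+e_l)-\phi(m-e_j)|,\qquad \Lambda(\phi)=\sum_{l\in O}m_l^{1+\theta}(\Delta_l\phi)^2+K\max_{l\notin O}(\Delta_l\phi)^2 .
$$
Let $A$ consist of one or two pairs of occupied labels, and let $m_A$ be the smallest size among these labels. Put $\sigma_A=\ell\wedge m_A$ for $P_{\rm NR}$ and $\sigma_A=\sqrt{m_A}$ for $P_{\rm SR}$. Define
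$$[\phi]_A=|\phi|^*+\{\sigma_A\Lambda(\phi)\}^{1/2}.$$
The discrete product rule gives $[\phi\phi']_A\le[\phi]_A[\phi']_A$. We drop the subscript when it is clear. Since $\sigma_A\le m_A^{1-\theta}$, the following rules hold.

- **(N1)** Suppose $\phi$ depends only on the sizes of the labels $j$ in $A$, with $|\phi|^*\le b$ and $\Delta_j\phi\lesssim b/m_j$. Then $[\phi]\lesssim b$.
- **(N2)** If $|\phi|^*\le b$ and $\Delta_l\phi\lesssim b/n$ for all $l$, then $[\phi]\lesssim b$. In particular $[n^i/Q_i]\le R$, where $Q_i=\sum_lm_l^i$ and $i=2,3$.
- **(N3)** For $P_{\rm NR}$ we have $[1/W(\ell)]\lesssim1/W(\ell)$, because $\Lambda(W(\ell))\lesssim W(\ell)$ and $\ell\le W(\ell)$. For $P_{\rm SR}$ we have $[\Omega]\lesssim\Omega$, because $\Lambda(\Omega)\lesssim\Omega$ and $\sqrt n\le\Omega$.

For a family $h=(h_A)$ define
$$
\mathcal C(h)=\mathbb E\sum_A\Big(\gamma+\frac{R_0}{\Omega\sigma_A}\Big)[h_A]_A^2 .
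$$

**Lemma 4.** *Let $\gamma\le1/2$ and $h=\sum_{1\le|A|\le2}h_Av_A$. Suppose $h_A=0$ whenever a label in $A$ has size at most one. Then $\mathcal T(u,h)^2\lesssim\mathcal C(h)\,\mathcal D$.*

*Proof.* We have $Fh=(1-\gamma)h$ and $\langle(I-P)w,h\rangle=-\lambda\langle w-\bar w,h\rangle$. So (8) gives
$$|\langle(I-\bar P)u,h\rangle|\le6\gamma\|w-\bar w\|_2\|h\|_2.$$
Only $u^{\le3}$ and occupied pairs contribute to $\mathcal T(h,u)$. By (7), (9) and Cauchy–Schwarz,
$$
\mathcal T(u,h)^2\lesssim\mathcal D\Big\{\gamma\|h\|_2^2+\mathcal E(h,h)+\mathbb E\sum_{j,k\in O}\frac{p_{jk}^2(\nabla_{jk}h)^2}{\gamma+q_{jk}}\Big\}.
$$
The bracket splits into a sum over $A$. If $A$ contains an empty label, then $h_A$ vanishes both before and after any move. Otherwise use $|\nabla_{jk}h_A|\le\Delta_jh_A+\Delta_kh_A$.

By Lemma 2, $r_{jk}+p_{jk}^2/(\gamma+q_{jk})\lesssim R_0p_{jk}m_{jk}$ for occupied pairs. Moves from $j$ to empty labels have total probability $\lesssim m_jK/(n\Omega)$. The terms involving $\nabla h_A$ thus sum to $\lesssim R_0\Lambda(h_A)/\Omega$. Finally, $q_{jk}\lesssim1/(\Omega\sigma_A)$ for each pair in $A$. ∎

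### B.5 Flows

Let $z$ be the size vector left after removing a uniformly chosen point. Its partition has law (1) on $n-1$ points. In functions of $z$, the quantities $O,K,\Omega,\omega$ and formula (4) are evaluated at $z$. The symbol $*$ stands for an empty label. Given $z$, the removed point had label $k\in O$, or an empty label, with probabilities
$$\varpi_k=\frac{z_k-\delta}{n-1+\alpha},\qquad\varpi_*=\frac{\alpha+\delta K}{n-1+\alpha}.$$

A *demand* is a vector $d=(d_k(z))_{k\in O\cup\{*\}}$ with sum zero. Put $U_k=\bar u(z+e_k)$ and $I(d)=\mathbb E\sum_kd_kU_k$. We say that $d$ *costs at most* $C$ if $I(d)^2\lesssim C\mathcal D$ for every resolvent. An array $\psi$ *routes* $d$ if, identically in $U$,
$$\sum_kd_kU_k=\sum_{j,k\in O}p_{jk}(z)\psi_{jk}(z)(U_k-U_j).$$
We set $\psi_{jk}=0$ when $j$ or $k$ is empty.

**Lemma 5.** (a) *Every demand costs at most*
$$\mathbb E\Big[\sum_{k\in O}\frac{d_k^2}{z_k/n+1/\Omega}+\frac{\Omega\,d_*^2}{\omega}\Big].$$
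(b) *If $\gamma\le1/2$ and $\psi$ routes $d$, then $d$ costs at most $\mathcal C(\psi)$, summed over ordered pairs.*

*Proof.* For $j$ occupied in $z$,
$$
\mathbb P(z)=\frac{n-1+\alpha}{n}\,\frac{\pi(z+e_j)}{\tau(z_j)}.\tag{12}
$$

(a) Put $y_j=z_j/(n-1)$, $y_*=0$, $y_k'=z_k^\theta/\Omega$ and $y'_*=\omega/\Omega$. Then $\sum y_j=1$ and $\sum y'_k\ge1$. Let $\bar U=\sum_jy_jU_j$. By (9), (12) and Lemma 2,
$$
\mathcal D\gtrsim\mathbb E\sum_{j,k}y_jy'_k(U_k-U_j)^2\ge\mathbb E\sum_k(y_k+y_k')(U_k-\bar U)^2 .
$$
Apply Cauchy–Schwarz to $I(d)=\mathbb E\sum_kd_k(U_k-\bar U)$.

(b) We may replace $\psi$ by its antisymmetric part. By (12), $I(d)$ is $(n-1+\alpha)/n$ times
$$
\mathbb E\sum_{m_j\ge2,\ m_k\ge1}\frac{p_{jk}(m-e_j)}{\tau(m_j-1)}\,\psi_{jk}(m-e_j)\,\nabla_{jk}\bar u .
$$
Let $h_{jk}=\psi_{jk}\mathbf 1\{m_{jk}\ge2\}$. By Lemma 2, the coefficient of $\nabla_{jk}\bar u$ is
$$r_{jk}\{h_{jk}+O(|\psi_{jk}|^*/m_{jk}+\Delta_j\psi_{jk})\}.$$
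The main term sums to $2\mathcal T(u,h)$ with $h=\sum_{j<k}h_{jk}v_{jk}$. Lemma 4 applies, and $[h_{jk}]\lesssim[\psi_{jk}]$ by (N1). For the error term, use (9), Cauchy–Schwarz and
$$r_{jk}\big(|\psi_{jk}|^*/m_{jk}+\Delta_j\psi_{jk}\big)^2\lesssim[\psi_{jk}]^2/(\Omega\sigma_{jk}).\qquad∎$$

Now fix $G\in\mathcal F$ and a symmetric function $\zeta$ of the sizes. With $G_n(m)=G(m/n)$, define
$$
\varphi_k(z)=n\Big\{G_n(z+e_k)-\sum_l\varpi_lG_n(z+e_l)\Big\},\qquad g_n(m)=\sum_km_k\,\zeta(m-e_k)\,\varphi_k(m-e_k),
$$
$$\beta_k(z)=\partial_kG(z/n)-\frac1{n-1}\sum_lz_l\,\partial_lG(z/n).$$
By (N2), $[\beta_k]\lesssim1$.

**Lemma 6.** *We have $\langle g_n,w\rangle=I(d)+I(d^{\rm rem})$, where $d_k=\zeta z_k\beta_k$ and $d_*=0$. The demand $d^{\rm rem}$ costs at most*
$$\mathbb E\big[\zeta^2\,\Omega\,\{K+(\alpha+\delta K)^2/\omega\}\big].$$
*With $\varphi_0=-\sum_lx_l\partial_lG(x)$,*
$$
g_n=-\zeta(m)\{\mathcal LG(x)+O(1/n)\}+\sum_km_k\{\zeta(m-e_k)-\zeta(m)\}\{\varphi_0+O(x_k)\}.\tag{13}
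$$

*Proof.* By the definition of $z$, $\langle g_n,w\rangle=\langle g_n,\bar u\rangle=I(d^{\rm tot})$, where $d^{\rm tot}_k=\zeta n\varpi_k\varphi_k$. Since $\partial_kG=O(x_k)$, Taylor's formula gives $\varphi_k=\beta_k+O(1/n)$. Hence $d^{\rm rem}=d^{\rm tot}-d$ is $O(|\zeta|)$ at occupied labels and $O(|\zeta|(\alpha+\delta K))$ at $*$. Lemma 5(a) gives its cost.

For (13), note that $\varphi_k(m-e_k)=\varphi_0+O(x_k)$ and that
$$\sum_km_k\varphi_k(m-e_k)=n^2(I-P_{\rm MG})G_n.$$
Expand the right side to second order. An occupied $m_l$ has drift $-(\alpha x_l+\delta)/n+O(n^{-2})$. In the quadratic terms we may replace $\varpi_l$ by $x_l$ with error $O(1/n)$. This is because $\partial_k\partial_lG=O(x_kx_l)$ for $k\ne l$, and $\partial_l^2G$ is within $O(x_l)$ of a quantity independent of $l$. The result is $-\mathcal LG(x)+O(1/n)$. ∎

Stationary averaging is a contraction in $L^1$. Lemma 3(a) and the density statement of Appendix A therefore give the following rule.

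> **(U)** Let $T_n\ge1/\gamma$ tend to infinity. Suppose that for each $G\in\mathcal F$ and $\varepsilon>0$ we can choose $\zeta$ so that $\limsup_n\|g_n+\mathcal LG\|_1\le\varepsilon$ and both demands of Lemma 6 cost at most $T_n$. Then all $t_n\gg T_n$ suffice.

The constants in the costs may depend on $G$ and $\varepsilon$.

## Appendix C. Proofs

Fix a smooth nondecreasing function $\chi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. In C.1 and C.2 we write $T_n'=n^2\ell^{\delta-1}(n/s)^\delta$. Note that $\ell\le s\le n$ and $T_n'\ge n^{1+\delta}\ge1/\gamma$.

If $\ell>1$, then $\gamma=1/(n^\delta\ell)\le1/2$, and the weights in $\mathcal C$ satisfy
$$
\gamma+\frac{R_0}{\Omega\sigma_A}\le\frac R{n^\delta}\Big(\frac1\ell+\frac1{m_A}\Big).\tag{14}
$$

### C.1 Proof of Theorem 1: upper bound

**Step 1: choice of $\zeta$.** For small $b>0$ and much smaller $a>0$, put
$$
L=\lceil an\rceil,\qquad\hat S=\Gamma(2-\delta)\frac{W(L)}{\bar W(L)},\qquad\Theta(y)=y\,\chi(y/b),\qquad\zeta=\frac{\Theta(\hat S)}{\kappa}.
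$$
Then $K\zeta=n^\delta\Theta(\hat S)$. This cancels the factor $1/K$ in $p_{jk}$, so the arrays below do not depend on $K$. All demands and arrays below vanish outside $\mathcal G=\{\hat S\ge b/2\}$, on which (5) applies.

Removing a point from cluster $k$ lowers $W(L)$ by $\mathbf 1\{m_k\le L\}$ and lowers $K$ by $\mathbf 1\{m_k=1\}$. Hence the sum in (13) is almost surely
$$
\frac1\kappa\Big[\Theta(\hat S)\frac{M_1}{K}\varphi_0-\hat S\,\Theta'(\hat S)\frac{\sum_{m_k\le L}m_k}{W(L)}\{\varphi_0+O(a)\}\Big]+o(1).
$$
Moreover $|g_n|\lesssim\mathbf 1_{\mathcal G}\hat S/\kappa$. By Lemma 1, this is bounded in $L^2$ uniformly in small $a$.

Let $n\to\infty$ and then $a\to0$. By (2), $\hat S\to S$ and both fractions in the bracket tend to $\delta$. So $g_n$ converges in $L^1$ to
$$-\chi(S/b)\,\mathcal LG(X)-\delta\varphi_0\,(S/b)\,\chi'(S/b).$$
This differs from $-\mathcal LG(X)$ by $O(1)\mathbf 1\{S\le2b\}$. The first condition of (U) thus holds for suitable $a$ and $b$, which we now fix.

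**Step 2: splitting the demand.** The remainder $d^{\rm rem}$ costs at most $\mathbb E[\zeta^2K^3]\lesssim n^{3\delta}$. If $\ell=1$, Lemma 5(a) shows that $d$ costs at most $n^2=T_n'$, and we are done.

Suppose $\ell>1$. Put $y_k=z_k^2/Q_2$ and $B=\sum_l(z_l\wedge s)\beta_l$. Write $d=d'+d''$, where
$$
d_k'=\zeta\{(z_k\wedge s)\beta_k-y_kB\},\qquad d_k''=\zeta\{(z_k-s)_+\beta_k+y_kB\}.
$$
Both have sum zero. By (N2), $[B]\lesssim n$ and $[\Theta(\hat S)]\lesssim\mathbf 1_{\mathcal G}$.

**Step 3: large clusters use the carriers.** The demand $d''$ is routed by
$$
\psi_{jk}=\frac{nK}{z_j+z_k}\,\frac{z_j\wedge\ell}{W(\ell)}\,d_k'' .
$$
By (N1)–(N3),
$$[\psi_{jk}]\le R\,\mathbf 1_{\mathcal G}\,n\ell^{\delta-1}(m_j\wedge\ell)\big(\mathbf 1\{m_k\ge s/2\}+x_k\big).$$
At most $2W(s)/s\le R(n/s)^\delta$ clusters have size at least $s/2$. Since $\ell\le s$,
$$
\sum_{j,k}(m_j\wedge\ell)^2\big(\mathbf 1\{m_k\ge s/2\}+x_k^2\big)\Big(\frac1{m_j\wedge\ell}+\frac1{m_k}\Big)\le R\,\bar W(\ell)\,(n/s)^\delta .
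$$
By (14) and (5), $\mathcal C(\psi)\lesssim n^{2-\delta}\ell^{2\delta-2}\bar W(\ell)(n/s)^\delta=T_n'$.

**Step 4: the other clusters.** If $s=n\ell^{\delta-1}$, use Lemma 5(a). We have
$$n\sum_k\frac{(d_k')^2}{z_k}\le R\,\mathbf 1_{\mathcal G}\,n\bar W(s),\qquad n\bar W(s)=T_n'.$$
Otherwise $s^2=n^{2-\delta}\ell^\delta$, and we route $d'$ directly to the largest clusters:
$$
\psi_{jk}=\frac{nK\zeta}{z_j+z_k}\,y_j(z_k\wedge s)\beta_k,\qquad[\psi_{jk}]\le R\,\mathbf 1_{\mathcal G}\,n^\delta x_j(m_k\wedge s).
$$
Here
$$\sum_{j,k}x_j^2(m_k\wedge s)^2\Big(\frac1\ell+\frac1{m_j}+\frac1{m_k}\Big)\le\frac{3sW(s)}\ell.$$
Thus $\mathcal C(\psi)\lesssim n^\delta s\bar W(s)/\ell=T_n'$. Rule (U) concludes the proof. ∎

### C.2 Proof of Theorem 1: lower bound

**Step 1: reduction to slow functions.** The entropy equals
$$\int_1^n\sum_kx_k\mathbf 1\{m_k\le y\}\,\frac{dy}y.$$
By Lemma 1, the part $y\le\varepsilon n$ has $L^2$ norm $O(\varepsilon^{1-\delta})$. The rest converges boundedly. So the entropy converges in $L^2$ to $H=-\sum_k X_k\log X_k$. Likewise $\kappa\to S$ in $L^2$.

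A size-biased pick from $X$ has the ${\rm Beta}(1-\delta,\alpha+\delta)$ law, so $\mathbb EH$ is strictly increasing in $\alpha$. By (1) and (2), tilting the law of $X$ by $S$ replaces $\alpha$ by $\alpha+\delta$. Therefore ${\rm Cov}(H,S)>0$.

Choose $\eta\in C_c^\infty(0,\infty)$ with $\eta(S)$ so close to $S$ in $L^2$ that it has positive covariance with both $S$ and $H$. We will find bounded functions, arbitrarily close to $\eta(S)$ in $L^2$, that are respectively $n^{3\delta}$-slow and $T_n'$-slow. For each $n$, use the one with the larger scale. Lemma 3(b), applied to the centred versions of $\eta(\kappa)$, $\kappa$ and the entropy, then gives all remaining claims. Since $\eta(\kappa)$ is bounded, its averages fail to converge in $L^1$ along any subsequence with $t_n=O(T_n)$.

**Step 2: births and deaths.** Let $f=\eta(\kappa)$. Then $\nabla_{jk}f=O(n^{-\delta})$, and it vanishes except at births and deaths with $K\asymp n^\delta$. Births have probability at most $1/K$, so detailed balance gives $\mathcal E(f,f)\lesssim n^{-3\delta}$. At such a death, $m_j=1$ and $R_0\lesssim1$, so $r_{jk}\lesssim\gamma+q_{jk}$ by Lemma 2. By (11), $f$ is $n^{3\delta}$-slow.

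**Step 3: the diversity at scale $s$.** Now put $L=as$, and redefine
$$
\hat S=\frac1{c_\chi}\Big(\frac Ln\Big)^\delta\sum_k\chi(m_k/L),\qquad c_\chi=\frac{\int\chi'(y)y^{-\delta}dy}{\Gamma(1-\delta)},\qquad f=\eta(\hat S).
$$
Matching each cluster with its limiting frequency, we have $\mathbb E\sum_k(m_k-nX_k)^2\le n$. Also $s\ge n^{1-\delta/2}\gg\sqrt n$. By (2) and the monotonicity of $\chi$, $\hat S\to S$ in probability as $n\to\infty$ and then $a\to0$. Fix a small $a$. It remains to show that $f$ is $T_n'$-slow.

All increments below vanish outside an event $\mathcal G=\{\hat S\ge b\}$, where $b>0$ depends only on $\eta$. On $\mathcal G$ we have $W(L)\ge c_\chi b\bar W(L)$, so (5) applies. We omit the factor $\mathbf 1_{\mathcal G}$. Put
$$
\epsilon=(L/n)^\delta/L,\qquad\iota_k=\mathbf 1\{L/2\le m_k\le3L\},\qquad D=(s/n)^2\ell^{1-\delta}.
$$
Then
$$
D\ge\max\{s/n,\ \ell n^{-\delta}\},\qquad\epsilon^2D\sum_k\iota_k\le R/T_n'.\tag{15}
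$$
Let $f_k=\partial f/\partial m_k=O(\epsilon\iota_k)$. Taylor's formula gives
$$\nabla_{jk}f=f_k-f_j+O(\epsilon/L)(\iota_j+\iota_k).$$
If $\iota_k=1$, then $\sum_jp_{jk}\lesssim s/n+1/K\le RD$. Hence $\mathcal E(f,f)\lesssim1/T_n'$.

**Step 4: negligible arrays.** Call an array $(Z_{jk})_{j,k\in O}$ *negligible* if
$$\mathbb E\sum Z_{jk}^2/(\gamma+q_{jk})\lesssim1/T_n'.$$
By (9), this implies $(\mathbb E\sum Z_{jk}u_{jk})^2\lesssim\mathcal D/T_n'$. We claim that $Z$ is negligible if
$$
|Z_{jk}|\le R\,\epsilon\iota_k\,p_{jk}\Big(\frac1{m_j}+\frac{m_j\wedge\ell}{\ell}+\frac sn\Big).\tag{16}
$$
Indeed, let $\iota_k=1$. Lemma 2 and $1/\gamma\le n^\delta\ell$ bound the three contributions as follows:
$$
\sum_j\frac{p_{jk}^2}{m_j^2(\gamma+q_{jk})}\le R\sum_jp_{jk}\le RD,
$$
$$
\frac1\gamma\sum_jp_{jk}^2\Big(\frac{m_j\wedge\ell}{\ell}\Big)^2\lesssim\frac{n^\delta\ell}{K^2}\Big\{1+\frac{s^2}{n^2}\frac{W(\ell)}{\ell}\Big\}\le RD,
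$$
$$
\frac{s^2}{n^2}\sum_{j:\,m_j\le\ell}\frac{p_{jk}^2}{\gamma+q_{jk}}\le R\,\frac{s^2}{n^2}\frac{W(\ell)}K\le RD.
$$
For $m_j>\ell$, the third term of (16) is dominated by the second. The claim now follows from (15).

Since $1/L\lesssim s/n$, both $q_{jk}f_k$ and $p_{jk}\iota_k\epsilon/L$ satisfy (16). Using (10), $u_{jk}=-u_{kj}$ and $r_{jk}+r_{kj}=2p_{jk}-q_{jk}$, we get
$$
\langle(I-P)w,f\rangle=\mathbb E\sum_{j,k\in O}p_{jk}f_ku_{jk}+O\big((\mathcal D/T_n')^{1/2}\big).\tag{17}
$$
If $\ell=1$, then $p_{jk}f_k$ satisfies (16) and we are done. Suppose $\ell>1$.

**Step 5: a quadratic test function.** We use the fact that a small cluster $j$ is quickly emptied by large clusters $i$. For distinct $i,j,k$ put
$$
\phi_{ijk}=\frac1\delta(m_j-1)_+\Big(1-\frac{m_j}\ell\Big)_+\frac{m_kf_k\,m_i(m_i-1)}{Q_3},\qquad h=\sum_{i,j,k}\phi_{ijk}\,v_{jk}v_{ji}.
$$
This $h$ meets the conditions of Lemma 4. We have $\Lambda(\eta'(\hat S))\lesssim L\epsilon^2\sum_l\iota_l\le R/\ell$. With (N1) and (N2), this gives
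$$[\phi_{ijk}]\le m_j\mathbf 1\{m_j\le2\ell\}\,\bar\Phi,\qquad\bar\Phi:=R\,(s/n)\,\epsilon\iota_kx_i^2 .$$
By (14) and (15),
$$\mathcal C(h)\le\mathbb E\Big[R\,n^{-\delta}(s/n)^2\,W(\ell)\,\epsilon^2\sum_k\iota_k\Big]\lesssim1/T_n'.$$
Therefore $\mathcal T(u,h)^2\lesssim\mathcal D/T_n'$.

On the other hand, define
$${\rm div}_{ji}\phi=(r_{ji}-r_{ij})\phi+\tfrac12(r_{ji}\nabla_{ji}\phi-r_{ij}\nabla_{ij}\phi).$$
Summation by parts, using detailed balance, gives
$$
-\mathcal T(u,h)=\mathbb E\sum_{j,k}u_{jk}\sum_i{\rm div}_{ji}\phi_{ijk}+\mathbb E\sum_{j,i}u_{ji}\sum_k{\rm div}_{jk}\phi_{ijk}.\tag{18}
$$
Both divergences vanish unless $i,j,k\in O$, $\iota_k=1$ and $m_j\le2\ell$.

*The second array in (18).* We have $|r_{jk}-r_{kj}|\le q_{jk}\lesssim p_{jk}/m_j$. A move between $j$ and $k$ changes $\phi_{ijk}$ by at most $\bar\Phi$. Since $\sum_k\iota_kp_{jk}\lesssim1/K$, the array is bounded by $R(s/n)\epsilon x_i^2/K$. By Lemma 2, $\gamma+q_{ji}\ge x_i/(RKm_j)$. Its weighted sum of squares is thus at most
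$$R(s/n)^2\epsilon^2W(\ell)/K\le R\epsilon^2D\le R/T_n',$$
so it is negligible.

*The first array in (18).* Put $\Phi=m_kf_km_i^2/Q_3$ and let $m_j\le2\ell$. For $m_i,m_j\ge3$, formula (6) gives
$$
r_{ji}=p_{ji}\{1+O(1/m_i)\},\qquad r_{ij}=p_{ji}\Big\{1-\frac{1+\delta}{m_j+1}+O(1/m_i)\Big\}.
$$
Each of $\phi_{ijk}/(m_j-1)$, $\nabla_{ij}\phi_{ijk}$ and $-\nabla_{ji}\phi_{ijk}$ equals $\Phi/\delta+\bar\Phi\,O(m_j/\ell+m_j/m_i)$. Since $(1+\delta)/\delta-1/\delta=1$,
$$
{\rm div}_{ji}\phi_{ijk}=p_{ji}\Big\{\Phi+\bar\Phi\,O\Big(\frac1{m_j}+\frac{m_j}\ell+\frac{m_j}{m_i}\Big)\Big\}.
$$
This also holds if $m_i\le2$ or $m_j\le2$, because the error term then dominates both sides. Next,
$$
\sum_{i\ne j,k}p_{ji}\Phi=\frac{m_kf_k}{nK}\Big\{1+O\Big(\frac{Rs}n\Big)\Big\},\qquad\frac{m_k}{nK}=p_{jk}\Big\{1+O\Big(\frac{m_j}\ell\Big)\Big\}.
$$
Sum the error terms over $i$, using $p_{ji}\le1/K$ and $\sum_ix_i^2/m_i=1/n$. We find that
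$$Z_{jk}=\sum_i{\rm div}_{ji}\phi_{ijk}-p_{jk}f_k$$
satisfies (16). For $m_j>2\ell$ it does so trivially.

By (18), the main term of (17) therefore equals $-\mathcal T(u,h)+O((\mathcal D/T_n')^{1/2})$. Hence $f$ is $T_n'$-slow. ∎

### C.3 Proof of Proposition 2

Here $\gamma=1/n$, $\ell=n$ and $R_0\le2$. The variable $K\ge1$ is a sum of independent Bernoulli variables with mean $\sim\alpha\log n$. So $(K/(\alpha\log n))^{\pm1}\to1$ in every $L^p$. Also $\mathbb EM_1=O(1)$.

Take $\zeta=\alpha\log n/K$. The sum in (13) is $O(\zeta M_1/K)$, so $\|g_n+\mathcal LG\|_1\to0$. The remainder costs at most $\log^2n$. The main demand is routed by
$$\psi_{jk}=\frac{nK\zeta\,z_j^2z_k\beta_k}{Q_2(z_j+z_k)},\qquad[\psi_{jk}]\le R\,x_jm_k\log n.$$
Since $\sum_{j,k}x_j^2m_k^2(1/n+1/m_j+1/m_k)\le3n$, we get $\mathcal C(\psi)\lesssim n\log^2n$. Now apply (U).

For the lower bound take $f=\sum_kx_k^2$, so that $\mathcal E(f,f)\lesssim n^{-2}$. If $m_j\le m_k$, a move between $j$ and $k$ changes $f$ by $O(x_k/n)$. By Lemma 2,
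$$p_{jk}^2/(\gamma+q_{jk})\lesssim\min\{n/K^2,\ m_j/K\}.$$
By Lemma 1, the second term of (11) is then
$$\lesssim n^{-2}\,\mathbb E\Big[\frac{1+\log n/K}{K}\,W\Big(\frac n{\log n}\Big)\Big]\lesssim\frac{\log\log n}{n\log^2n}.$$
Apply Lemma 3(b) with $g=f-\nu(f)$. ∎

### C.4 Proof of Proposition 3

A birth uses a pair with an empty label, and $F$ has just redrawn its velocity. So the probability $b(c)$ of a birth from $(c,v)$ does not depend on $v$. It is at most $1/2$, and at most $1/(2K+2)$ for $P_{\rm NR}$. It follows that
$$
N_t=\#\{\text{births up to time }t\}-\sum_{i=0}^{t-1}b(c^{(i)})
$$
is a martingale with $\mathbb EN_t^2\le\bar bt$.

By (3), the adjoint of $P$ is $P$ conjugated by $v\mapsto-v$. Hence $(c^{(0)},\dots,c^{(t)})$ has the same law as its time reversal. Reversal exchanges births and deaths, so
$$N_t'=\#\{\text{deaths up to time }t\}-\sum_{i=1}^{t}b(c^{(i)})$$
has the same law as $N_t$. Now
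$$K^{(t)}-K^{(0)}=N_t-N_t'+\{b(c^{(0)})-b(c^{(t)})\}.$$
The last term has second moment at most $2\mathbb Eb^2\le\bar b$. This proves the inequality.

Under (1), if $t_n=o(n)$, the average of $\sum_kx_k^2$ stays within $o(1)$ of its initial value. If $\delta>0$ and $t_n=o(n^{2\delta})$, the inequality gives the same conclusion in $L^2$ for $\kappa$. Both observables have non-degenerate limits, so such run lengths do not suffice. ∎

### C.5 Proof of Theorem 4

Take $\zeta=1$, so that $g_n=-\mathcal LG+O(1/n)$. The remainder costs at most $\mathbb E[\Omega(K+\omega)]\le\mathbb E\Omega^2$. The main demand is routed by
$$
\psi_{jk}=\frac{n\Omega\,z_j^2z_k\beta_k}{Q_2\,(z_j\sqrt{z_k}+z_k\sqrt{z_j})}.
$$
Rules (N1)–(N3) give $[\psi_{jk}]\le R\,\Omega\,x_j\sqrt{m_k}$. Since $\Omega\ge\sum_k\sqrt{m_k}\ge\sqrt n$,
$$
\sum_{j,k}x_j^2m_k\Big(\frac1n+\frac1{\Omega\sqrt{m_j}}+\frac1{\Omega\sqrt{m_k}}\Big)\le3 .
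$$
Hence $\mathcal C(\psi)\le\mathbb E[R\,\Omega^2]\lesssim\|\Omega\|_4^2$.

Summing over powers of two $L\le n$, we have $\Omega\lesssim\sum_LL^{-1/2}W(L)$. Lemma 1 then gives
$$
\|\Omega\|_4^2\lesssim\begin{cases}n,&\delta<1/2,\\ n\log^2n,&\delta=1/2,\\ n^{2\delta},&\delta>1/2.\end{cases}
$$
Rule (U) proves the upper bounds.

For the lower bounds we use (11). The function $\sum_kx_k^2$ has increments $O(1/n)$, and $\sum p_{jk}^2/\gamma\lesssim n$, so it is $n$-slow. For $\delta>1/2$, take $\eta(\kappa)$ as in C.2. Its increments are $O(n^{-\delta})$, and at deaths $r_{jk}\lesssim\gamma+q_{jk}$ by Lemma 2. It is therefore $n^{2\delta}$-slow. Lemma 3(b) completes the proof. ∎
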